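\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm,algorithm,algorithmic}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Conservative Contextual Linear Bandits\\ with Reversible Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative bandit algorithm must at all times have earned a fraction $1-\alpha$ of what a baseline would have earned. In $d$-dimensional linear bandits, this is known to cost an extra regret of order at least $d^2/\alpha$ in the worst case. However, the constraint involves past actions only through their sum, so a deviation from the baseline can be undone before its value is known. We ask how much this is worth when the baseline is {\em reversible}, i.e., can be moved both ways, like a price or a dose. We show that, up to logarithmic factors, the minimax regret is $\min\{T,d\sqrt T+P\}$, where {\bf 1)} $P=d^{1/3}\alpha^{-2/3}$ if the contexts are arbitrary but fixed in advance, and {\bf 2)} $P=d^{1/2}\alpha^{-1}$ if they may react to the agent. In the first case, $\sqrt T$ regret is possible without ever falling more than an arbitrarily small constant behind the baseline. The algorithm cancels its own experiments across different contexts by online vector balancing, and does not need to know the baseline's rewards. For a fixed convex action set, the price scales as $\alpha^{-2/3}$ if the baseline is an interior point and as $\alpha^{-1}$ otherwise.
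\end{abstract}

\section{Introduction}
\label{sec:intro}

An organization that already has a working policy will rarely allow a learning algorithm to do much worse than that policy, even for a while. Conservative bandits express this as a budget. The learner may lose a fraction $\alpha$ of what the baseline earns, and has to pay for its exploration out of this income. The regret that the budget adds is the {\em price of safety}. When $\alpha$ is small, it determines how long the organization waits before learning is of any use.

Wu et al.~\cite{wu} introduced the problem for multi-armed bandits. Kazerouni et al.~\cite{kaz} formulated it for contextual linear bandits and proposed CLUCB, which plays the optimistic action when the budget permits and the baseline otherwise. Later work refined the safety test~\cite{garcelon,cheng} and treated realized rewards~\cite{du} and nonlinear models~\cite{deb}. Let $\eps=\alpha r_l$, where $r_l$ is a lower bound on the baseline's reward. For general contexts, the price obtained in~\cite{kaz,garcelon} is $\widetilde O(d^2/\eps^2)$. For a fixed action set it is $\widetilde O(d^2/\eps)$, and Yang et al.~\cite{yang} gave a matching worst-case lower bound.

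The safety test of CLUCB has a feature that these bounds do not exploit. The past optimistic actions enter the certified reward only through the {\em sum} of their feature vectors. If the baseline is $b$, then playing $b+x$ and later $b-x$ costs exactly nothing, whatever the unknown parameter is. Such moves are available whenever the action is a price, a bid, a dose or a vector of ranking weights, and the baseline is not at the end of its range. A rough calculation suggests what they might achieve. Experiments of size $s$ that are undone at once tie up only $s$ of the budget, which is available after $s/\eps$ rounds, and they become informative after $1/s^2$ rounds. The best $s$ gives $\eps^{-2/3}$. With contexts there is an obstacle, because the move $-x$ may never be offered again. Independent random signs do not overcome it: after $1/s^2$ rounds the accumulated loss is of order one, and we are back at $1/\eps$.

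Interior baselines are known to help under a different notion of safety. In adversarial bandits, one can combine $\sqrt T$ regret with a constant {\em expected} loss relative to an interior comparator~\cite{hoeven,muller,hu}, although this is impossible relative to a single arm~\cite{pareto}. Symmetric perturbations are free in expectation, so those guarantees do not face the obstacle above. Small perturbations of a baseline also appear in work on stage-wise constraints~\cite{khezeli,moradipari}, where each round is judged alone and nothing can be undone. To our knowledge, the value of cancellation under the cumulative high-probability constraint of~\cite{kaz} has not been studied.

In this paper, we determine that value up to logarithmic factors. We define reversible baselines in Section~\ref{sec:formulation}. In Section~\ref{sec:clep}, we give an algorithm with regret $\widetilde O(d\sqrt T+d^{1/3}\eps^{-2/3})$ for every sequence of contexts that is fixed in advance. It steers the sum of its deviations from the baseline by a restoring force, an idea that we take from the self-balancing walk of Alweiss, Liu and Sawhney~\cite{als}. The new element is the point toward which the sum is pulled. This point moves with the data in such a way that its value pays for the remaining imbalance, with no dependence on the dimension. In Section~\ref{sec:adaptive}, we allow the contexts to react to the agent and obtain the price $\widetilde O(\sqrt d/\eps)$. In Section~\ref{sec:lower}, we prove that both prices are optimal. Thus the two kinds of contexts are polynomially separated under the constraint, although without it they have the same minimax regret up to logarithms. We also show there that a fixed convex action set admits a price of smaller order than $1/\eps$ only if the baseline is interior.

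\section{Problem Formulation}
\label{sec:formulation}

We first recall the model of~\cite{kaz}, identifying each action with its feature vector, and then define reversibility.

\subsection{Linear Bandit}

There are $T\ge2$ rounds, and $T$ is known. At round $t$, the agent sees a {\em context}, which consists of a compact action set $\cA_t\subset\R^d$ and a baseline action $b_t\in\cA_t$. It chooses $a_t\in\cA_t$, possibly at random, and observes
\[
y_t=r(a_t)+\eta_t,\qquad r(a)=\ip{\theta^*}{a}.
\]
The {\em gap} of $a\in\cA_t$ is $\max_{a'\in\cA_t}r(a')-r(a)$, and the regret $R_T$ is the sum of the gaps of $a_1,\dots,a_T$. The contexts are {\em oblivious} if their sequence is fixed in advance. The sequence is otherwise arbitrary and is unknown to the agent. By conditioning, this covers any exogenous random contexts. They are {\em adaptive} if they may also depend on past actions and rewards.

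\begin{assumption}
\label{as:noise}
Given everything that precedes it, $\eta_t$ has a law that depends only on $(t,a_t)$ and is $1$-sub-Gaussian.
\end{assumption}

Here $\eta$ is $\sigma$-sub-Gaussian if $\E e^{u\eta}\le e^{u^2\sigma^2/2}$ for all $u\in\R$. Gaussian and Bernoulli rewards are covered. The restriction on what the law may depend on is not made in~\cite{kaz}. It is the usual one for layered algorithms~\cite{auer,chu}, and we use it only in Lemma~\ref{lem:indep}.

\begin{assumption}
\label{as:bound}
For known $B,D,r_l>0$, we have $\norm{\theta^*}_2\le B$ and, for all $t$ and $a\in\cA_t$, $\norm a_2\le D$, $r(a)\in[0,1]$ and $r(b_t)\ge r_l$.
\end{assumption}

The agent is not told $r(b_t)$. For a confidence level $\delta\in(0,1)$, we put
\[
L=\log\frac{7T^2(1+B^2D^2)}{\delta}\ge1,\qquad \lambda=B^{-2}.
\]
We write $\norm x_V^2=x^\top Vx$, and $\clip$ denotes the projection of $\R$ onto $[-1,1]$.

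\subsection{Conservative Linear Bandit with a Reversible Baseline}

The {\em gain} of round $t$ is $r(a_t)-r(b_t)$. Let $G_t$ be the total gain of the first $t$ rounds.

\begin{definition}[Performance Constraint~\cite{kaz}]
For $\alpha\in(0,1)$, the constraint is
\begin{equation}
\label{eq:constraint}
G_t\ge-\alpha\sum_{i=1}^t r(b_i)\qquad\text{for all }t\le T.
\end{equation}
\end{definition}

We also consider a budget that does not grow. The agent has {\em deficit at most $\rho$} if $G_t\ge-\rho$ for all $t\le T$. Recall that $\eps=\alpha r_l$. An agent with deficit at most $\rho$ that begins with $\lceil\rho/\eps\rceil$ baseline rounds satisfies~\eqref{eq:constraint}. This is the BudgetFirst device of~\cite{wu}.

\begin{assumption}[Reversibility]
\label{as:rev}
For a known $\kappa\in(0,1]$, we have $b_t+u(a-b_t)\in\cA_t$ for all $t$, all $a\in\cA_t$ and all $u\in[-\kappa,\kappa]$.
\end{assumption}

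\paragraph{Remark~1.} A convex set that is symmetric about $b_t$ has $\kappa=1$. A compact convex set satisfies the condition for some $\kappa>0$ exactly when $b_t$ lies in its relative interior. The sets need not be convex or full-dimensional. For example, each round may offer one segment through $b_t$, in a direction that never recurs. Finite sets with more than one action are excluded. We regard $\kappa$ as a constant and do not optimize the dependence on it.

\section{An Algorithm that Undoes its Exploration}
\label{sec:clep}

In this section, the contexts are oblivious. Our algorithm, {\em conservative linear elimination with probes} (CLEP), is shown in Algorithm~\ref{alg:clep}. It uses the layered elimination scheme of~\cite{auer,chu}, with levels $k=1,\dots,K$, where $K=\lceil\frac12\log_2T\rceil$. Level $k$ has its own list of {\em records} $(a,y)$, from which it computes
\[
V_k=\lambda I+\sum aa^\top,\qquad \widehat\theta_k=V_k^{-1}\sum ya .
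\]
The confidence radius is $\beta=1+6\kappa^{-1}\sqrt{(d+2)L}$. A round passes through the levels until one of them needs information about an action $a'$. If the baseline has been eliminated by then, $a'$ is known to be better than the baseline and is played. Otherwise, the level obtains the information from its {\em probe}.

\begin{algorithm}[tb]
\caption{CLEP}
\label{alg:clep}
\begin{algorithmic}
\STATE {\bfseries Input:} $\rho\in(0,L]$
\STATE {\bfseries Initialize:} level $k$ has no records and a probe with $\gamma_k=2^{-k/4}\rho/(60L)$
\FOR{each round $t$}
\STATE Set $A_1=\cA_t$
\FOR{$k=1,\dots,K$}
\IF{some $a'\in A_k$ has $\beta\norm{a'}_{V_k^{-1}}>2^{-k}$}
\STATE Select such an $a'$ by a fixed rule that depends only on $A_k$ and $V_k$
\STATE If $b_t\notin A_k$, play $a'$ and record $(a',y_t)$ at level $k$
\STATE If $b_t\in A_k$, call probe $k$ with $(b_t,a')$; if the call is full, record $(a',\widetilde y)$ at level $k$
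\STATE End the round (it {\em stops} at level $k$)
\ENDIF
\STATE Set $M=\max_{a\in A_k}\ip{\widehat\theta_k}{a}$ and $A_{k+1}=\{a\in A_k:\ip{\widehat\theta_k}{a}\ge M-2\cdot2^{-k}\}$
\STATE Add $b_t$ to $A_{k+1}$ if $b_t\in A_k$ and $\ip{\widehat\theta_k}{b_t}\ge M-4\cdot2^{-k}$
\ENDFOR
\STATE Play $b_t$ if $b_t\in A_{K+1}$, and any action of $A_{K+1}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Construction of Probes}

A probe (Algorithm~\ref{alg:probe}) moves from the baseline along the line through $a'$. The move is a random sign $\xi$ plus a correction $\bar f$, times a step $x$. The correction tries to keep a vector $h$ small. As long as no clipping occurs, $h$ is the difference between the sum of the probe's deviations from the baseline and the moving target $\gamma\sum_i\xi_iy_ix_i$.

\begin{algorithm}[tb]
\caption{Probe with parameter $\gamma\in(0,1/2]$}
\label{alg:probe}
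\begin{algorithmic}[1]
\REQUIRE state $W=\lambda I$ and $h=0\in\R^d$ before the first call; each call supplies $(b,a')$
\STATE Let $s$ be the largest number in $(0,\kappa/2]$ for which $x=s(a'-b)$ has $\norm x^2_{W^{-1}}\le\gamma^2/(16L)$
\STATE Set $f=-\gamma^{-2}x^\top W^{-1}h$ and $\bar f=\clip(f)$
\STATE Draw a uniform sign $\xi\in\{-1,1\}$, play $b+(\xi+\bar f)x$ and observe $y$
\STATE Set $h\leftarrow h+(\xi+f-\gamma\xi y)x$ and $W\leftarrow W+xx^\top$
\STATE If $s=\kappa/2$, the call is {\em full} and returns $\widetilde y=y+(2/\kappa-\bar f)\xi y$; otherwise it is {\em short}
\end{algorithmic}
\end{algorithm}

Consider one call. By Assumption~\ref{as:rev}, both the played action and $b+\bar fx$ are available. Put $m=\ip{\theta^*}{x}$ and $\bar r=r(b+\bar fx)$. These numbers are determined before $\xi$ is drawn, and
\begin{equation}
\label{eq:y}
y=\bar r+\xi m+\eta,\qquad \bar r\in[0,1],\qquad |m|\le\tfrac12,\qquad\norm x_2\le D .
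\end{equation}
As in one-point gradient estimation~\cite{fkm}, $\xi y$ is an unbiased estimate of $m$. If $p$ is determined before $\xi$, with $|p|\le p_0$, and $|q(\xi)|\le q_0$, then $p\xi+q(\xi)\eta$ is conditionally $\sqrt{p_0^2+q_0^2}$-sub-Gaussian. This follows by integrating first over $\eta$ and then over $\xi$. In particular,
\begin{equation}
\label{eq:noises}
\zeta:=\xi y-m=\xi\bar r+\xi\eta\qquad\text{and}\qquad w:=\xi-\gamma\zeta=\xi(1-\gamma\bar r)-\gamma\xi\eta
\end{equation}
are conditionally $\sqrt2$-sub-Gaussian. For a full call, put $v=2/\kappa-\bar f$, so that $|v|\le3/\kappa$ and $\bar r+vm=r(a')$. Then
\begin{equation}
\label{eq:simulated}
\widetilde y-r(a')=\xi(m+v\bar r)+(1+v\xi)\eta
\end{equation}
is conditionally $(6/\kappa)$-sub-Gaussian, since we may take $p_0=q_0=4/\kappa$. Thus, a full call simulates a play of $a'$.

We use the elliptical potential argument in the following form.

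\begin{lemma}
\label{lem:count}
Let $n\le T$, $\norm{x_j}_2\le D$, $W_j=\lambda I+\sum_{i\le j}x_ix_i^\top$ and $\ell_j=\norm{x_j}^2_{W_{j-1}^{-1}}$. Then $\sum_{j\le n}\log(1+\ell_j)=\log(\det W_n/\lambda^d)\le dL$. For $c\in(0,1]$, at most $2dL/c$ indices $j\le n$ have $\ell_j\ge c$.
\end{lemma}
\begin{proof}
We have $\det W_j=(1+\ell_j)\det W_{j-1}$, $W_n\preceq\lambda(1+TB^2D^2)I$ and $\log(1+c)\ge c/2$.
\end{proof}

Let $\cE$ be the event that $\norm{\widehat\theta_k-\theta^*}_{V_k}\le\beta$ for all levels at all times.

\begin{proposition}
\label{prop:conf}
$\P(\cE)\ge1-Ke^{-L}$.
\end{proposition}
\begin{proof}
Theorem~2 of~\cite{aps} states that, for predictable features and conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-\delta'$ the ridge estimate satisfies at all times
\[
\norm{\widehat\theta-\theta^*}_V\le\sigma\sqrt{\log(\det V/\lambda^d)+2\log(1/\delta')}+\sqrt\lambda B .
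\]
The action $a'$, and whether it is recorded at level $k$, are determined before the sign and the noise of the round. By~\eqref{eq:simulated}, we may apply the theorem to each level with $\sigma=6/\kappa$ and $\delta'=e^{-L}$. Lemma~\ref{lem:count} bounds the determinant.
\end{proof}

\subsection{Regret Analysis of CLEP}

We first show that only the probes can lose relative to the baseline.

\begin{proposition}
\label{prop:elim}
On $\cE$, every set $A_k$ formed at round $t$ contains an optimal action, and its members have gap at most $12\cdot2^{-k}$. If $b_t\notin A_k$, then $r(a)\ge r(b_t)$ for all $a\in A_k$. In particular, every round without a probe call has nonnegative gain.
\end{proposition}
\begin{proof}
The claims hold for $k=1$. Suppose that they hold for $k$ and that the round passes level $k$. Then $\widehat r(a)=\ip{\widehat\theta_k}{a}$ is within $2^{-k}$ of $r(a)$ on $A_k$. An optimal $a^*\in A_k$ therefore has $\widehat r(a^*)\ge M-2\cdot2^{-k}$ and survives. We also have $r(a^*)\le M+2^{-k}$, while every survivor has $r(a)\ge M-5\cdot2^{-k}$. Hence its gap is at most $12\cdot2^{-(k+1)}$. If $b_t$ is removed at this level, every survivor has $\widehat r(a)>\widehat r(b_t)+2\cdot2^{-k}$, and so $r(a)\ge r(b_t)$. If $b_t$ was removed earlier, use $A_{k+1}\subseteq A_k$.
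\end{proof}

The next proposition separates the usual regret of a linear bandit from the regret of the short calls.

\begin{proposition}
\label{prop:decomp}
Let $n_k$ be the number of short calls at level $k$. On $\cE$,
\[
R_T\le102\,\beta\sqrt{dLT}+24\sum_{k=1}^K2^{-k}n_k .
\]
\end{proposition}
\begin{proof}
The rounds that pass all levels cost at most $12\cdot2^{-(K+1)}T\le6\sqrt T$. A probe at level $k$ plays $(1-u)b_t+ua'$ with $|u|\le1$ and $b_t,a'\in A_k$. The gap is affine and is nonnegative at $b_t$ and $a'$. By Proposition~\ref{prop:elim}, any round that stops at level $k$ therefore costs at most $24\cdot2^{-k}$. Such a round is either a short call or produces a record. Let $T_k$ be the number of records at level $k$. Then $\sum_kT_k\le T$, and Lemma~\ref{lem:count} gives $T_k\le2dL\beta^24^k$. Splitting the levels according to whether $2^{-k}\le\Delta$, we obtain
\[
\sum_k2^{-k}T_k\le\Delta T+4dL\beta^2/\Delta\qquad\text{for every }\Delta>0 .
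\]
The minimum over $\Delta$ is $4\beta\sqrt{dLT}$, and the claim follows.
\end{proof}

It remains to bound what a probe can lose. This is the main step. The bound is proportional to $\gamma$ and does not depend on $d$, even though full calls have constant size.

\begin{theorem}
\label{thm:probe}
Suppose that a probe receives at most $T$ calls, whose rounds and arguments are fixed in advance. With probability at least $1-6Te^{-L}$, the total gain of its first $j$ calls is at least $-10\gamma L$ for every $j$.
\end{theorem}
\begin{proof}
We index all quantities by calls, with $W_j,h_j$ denoting the state after call $j$. The quantities $x_j$, $W_j$, $m_j$ and $\ell_j=\norm{x_j}^2_{W_{j-1}^{-1}}\le\gamma^2/(16L)$ are deterministic.

We begin by removing the drift of $h_j$. Let $c=\gamma^3/(1+\gamma^2)$ and $H_j=h_j+cW_j\theta^*$. Then
\begin{equation}
\label{eq:f}
f_j=-\gamma^{-2}x_j^\top W_{j-1}^{-1}H_{j-1}+\gamma^{-2}c\,m_j .
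\end{equation}
By~\eqref{eq:noises}, we have $H_j-H_{j-1}=(w_j+f_j-\gamma m_j+cm_j)x_j$. Since $\gamma^{-2}c+c=\gamma$, the terms in $m_j$ cancel, and
\[
H_j=P_jH_{j-1}+w_jx_j,\qquad P_j=I-\gamma^{-2}x_jx_j^\top W_{j-1}^{-1}.
\]
This holds whether or not clipping occurs, because $h$ is updated with the unclipped $f$. Unrolling gives $H_j=g_{j,0}+\sum_{i=1}^jw_ig_{j,i}$ with deterministic vectors $g_{j,i}$. The matrices $\Gamma_j=\sum_{i=0}^jg_{j,i}g_{j,i}^\top$ satisfy
\[
\Gamma_0=c^2\lambda^2\theta^*\theta^{*\top},\qquad\Gamma_j=P_j\Gamma_{j-1}P_j^\top+x_jx_j^\top .
\]

We claim that $\Gamma_j\preceq\gamma^2W_j$. For $j=0$, this follows from $\lambda\norm{\theta^*}_2^2\le1$ and $c\le\gamma$. If it holds for $j-1$, then
\[
\Gamma_j\preceq\gamma^2P_jW_{j-1}P_j^\top+x_jx_j^\top
=\gamma^2W_{j-1}-(1-\gamma^{-2}\ell_j)\,x_jx_j^\top\preceq\gamma^2W_j .
\]

For a deterministic vector $p$, the Chernoff bound gives $|\sum_ip_iw_i|\le2\sqrt L\norm p_2$ with probability at least $1-2e^{-L}$. The same holds with $\zeta_i$ in place of $w_i$. Hence, for each fixed $j$ and $u\in\R^d$, with probability at least $1-2e^{-L}$,
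\begin{equation}
\label{eq:H}
|\ip u{H_j}|\le(1+2\sqrt L)\sqrt{u^\top\Gamma_ju}\le3\gamma\sqrt L\,\norm u_{W_j}.
\end{equation}
Let $N_j=\norm{\theta^*}_{W_j}$, so that $N_j^2-1\le\sum_{i\le j}m_i^2\le N_j^2$. By~\eqref{eq:H} and a union bound, with probability at least $1-6Te^{-L}$ the following hold for all $j$:
\begin{equation}
\label{eq:three}
|x_j^\top W_{j-1}^{-1}H_{j-1}|\le3\gamma\sqrt{L\ell_j},\quad
|\ip{\theta^*}{H_j}|\le3\gamma\sqrt LN_j,\quad
\Big|\sum_{i\le j}m_i\zeta_i\Big|\le2\sqrt LN_j .
\end{equation}

On this event,~\eqref{eq:f} gives $|f_j|\le\frac34+\gamma|m_j|\le1$, so clipping never occurs. The first $j$ deviations from the baseline then sum to
\[
\sum_{i\le j}(\xi_i+f_i)x_i=h_j+\gamma\sum_{i\le j}(m_i+\zeta_i)x_i .
\]
Taking the inner product with $\theta^*$, and using~\eqref{eq:three} and $c\le\gamma/4$, we find that their total gain is
\begin{align*}
\ip{\theta^*}{H_j}-cN_j^2+\gamma\sum_{i\le j}m_i^2+\gamma\sum_{i\le j}m_i\zeta_i
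&\ge\gamma\Big(\frac34N_j^2-5\sqrt LN_j-1\Big)\\
&\ge-\gamma\Big(\frac{25L}3+1\Big)\ge-10\gamma L .\qedhere
\end{align*}
\end{proof}

The calls that CLEP makes depend on the data. The layers allow us to apply Theorem~\ref{thm:probe} nevertheless, by the independence argument of~\cite{auer}.

\begin{lemma}
\label{lem:indep}
For oblivious contexts, the conclusion of Theorem~\ref{thm:probe} holds for each probe of CLEP.
\end{lemma}
\begin{proof}
Take independent seeds $\omega_{k,t}$ for $k\le K+1$ and $t\le T$. If round $t$ stops at level $k$, generate its sign from $\omega_{k,t}$, and its noise from $\omega_{k,t}$ and the played action. Use $k=K+1$ if it passes all levels. The level is determined before the seed is used, so by Assumption~\ref{as:noise} this gives the correct law.

We show by induction on $k$ that the state of level $k$ and its probe, at all times, is a function of the seeds of levels $1,\dots,k$. Suppose that this holds for the levels below $k$, and fix their seeds. As the contexts are oblivious, this fixes which rounds reach level $k$ and their sets $A_k$. At such a round, the decision to stop, the action $a'$, the decision to call the probe, the step $x$ and the decision to record depend only on $b_t$, $A_k$, $V_k$ and the matrix $W$ of probe $k$. The same is true of the updates of $V_k$ and $W$. By induction on $t$, all these quantities are fixed. The rest of the state depends in addition only on the seeds $\omega_{k,\cdot}$, which completes the induction.

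In particular, given the seeds of the lower levels, probe $k$ receives a fixed sequence of calls and uses fresh seeds. We apply Theorem~\ref{thm:probe} conditionally.
\end{proof}

Combining these results gives the guarantee for CLEP.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:rev} hold, with oblivious contexts. For any $\rho\in(0,L]$, with probability at least $1-\delta$, CLEP has deficit at most $\rho$ and
\begin{equation}
\label{eq:reserve}
R_T=O\Big(\frac{dL\sqrt T}{\kappa}+\frac{dL^4}{\rho^2}\Big).
\end{equation}
If $\rho=\min\{L,(dL^4\eps)^{1/3}\}$ and CLEP is started after $\lceil\rho/\eps\rceil$ baseline rounds, then with probability at least $1-\delta$ the constraint~\eqref{eq:constraint} holds and
\begin{equation}
\label{eq:main}
R_T=O\Big(\frac{dL\sqrt T}{\kappa}+\frac{d^{1/3}L^{4/3}}{(\alpha r_l)^{2/3}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
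The event $\cE$ and the conclusions of Lemma~\ref{lem:indep} hold together except with probability $K(1+6T)e^{-L}\le\delta$. By Proposition~\ref{prop:elim}, we then have
\[
G_t\ge-10L\sum_k\gamma_k\ge-\frac\rho6\sum_{k\ge1}2^{-k/4}\ge-\rho\qquad\text{for all }t.
\]
A short call at level $k$ has $\ell_j=\gamma_k^2/(16L)$. By Lemma~\ref{lem:count}, $n_k\le32dL^2/\gamma_k^2=O(2^{k/2}dL^4/\rho^2)$. Proposition~\ref{prop:decomp} now gives~\eqref{eq:reserve}.

For the stated $\rho$, the baseline rounds cost at most $1+\rho/\eps$, and
\[
\rho/\eps+dL^4/\rho^2\le2(dL^4/\eps^2)^{1/3}+dL^2 .
\]
Since $R_T\le T$, the last term may be replaced by $\min\{T,dL^2\}\le L\sqrt{dT}$. This proves~\eqref{eq:main}.
\end{proof}

\paragraph{Remark~2.} For constant $\kappa$, the first term of~\eqref{eq:main} has the order of the standard bound for linear UCB~\cite{aps}. The second term can be replaced by one that does not depend on $T$, because $P\log^{4/3}T=O(\sqrt T+P\log^{4/3}(2P))$ for $P\ge1$. Thus, the bound has the same form as that of CLUCB, with $d^{1/3}\eps^{-2/3}$ in place of $d^2\eps^{-2}$. The bound~\eqref{eq:reserve} needs no income at all. A single allowance $\rho>0$, however small, affects the regret only additively.

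\section{Adaptive Contexts}
\label{sec:adaptive}

When the contexts can react to the agent, each new direction can be chosen orthogonal to the current imbalance, and Theorem~\ref{thm:probe} no longer applies. Reversibility still helps, because a random sign makes an experiment free on average. We exploit this with an algorithm called CLEP2.

CLEP2 is Algorithm~\ref{alg:clep} with a single probe that is shared by all levels. This probe has $\gamma=1/\sqrt{dL}$ and no vector $h$. In line~1 of Algorithm~\ref{alg:probe}, the condition on $x$ becomes $\norm x_{W^{-1}}\le1$. Line~2 becomes
\begin{equation}
\label{eq:probe2}
\bar f=\gamma\clip\big(\ip{\widetilde\theta}{x}\big),\qquad\widetilde\theta=W^{-1}\sum_i\xi_iy_ix_i ,
\end{equation}
where the sum is over the earlier calls. The correction now leans toward the side that looks better, and its profit offsets the fluctuations due to the signs.

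\begin{theorem}
\label{thm:adaptive}
Let Assumptions~\ref{as:noise}--\ref{as:rev} hold, with adaptive contexts. With probability at least $1-\delta$, CLEP2 has deficit at most $\rho=27\sqrt d\,L^{3/2}$ and regret $O(\kappa^{-1}dL\sqrt T)$. If it is started after $\lceil\rho/\eps\rceil$ baseline rounds, then with probability at least $1-\delta$ the constraint~\eqref{eq:constraint} holds and
\[
R_T=O\Big(\frac{dL\sqrt T}{\kappa}+\frac{\sqrt d\,L^{3/2}}{\alpha r_l}\Big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:upper}.

\section{Lower Bounds}
\label{sec:lower}

In this section, we show that neither price can be improved by more than logarithmic factors. Our instances have standard Gaussian noise and the form
\[
\cA_t=\{1\}\times X_t,\qquad b_t=(1,0),\qquad\theta^*=(\tfrac12,\vartheta),
\]
where $0\in X_t\subset\R^{d-1}$. The agent may know that the baseline reward is $r_l=1/2$. We write $a_t=(1,x_t)$ and $z_t=\sum_{i\le t}x_i$, so that $G_t=\ip\vartheta{z_t}$. We assume $\alpha\le1/10$, so that $\eps\le1/20$.

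We call an algorithm {\em safe} if it satisfies~\eqref{eq:constraint} with probability at least $0.99$ on every instance of the class under consideration. We call it {\em $(\rho,n)$-safe} if the same holds for the event $\min_{t\le n}G_t\ge-\rho$. On our instances, a safe algorithm is $(\eps n,n)$-safe for every $n\le T$. Note also that $R_T\ge R_n$. Except in Theorem~\ref{thm:dichotomy}, the class is given by $B=\sqrt d$, $D=\sqrt2$, $r_l=1/2$ and $\kappa=1$.

The first lemma says that an agent that cannot tell $\vartheta$ from $-\vartheta$ cannot gain more than it is allowed to lose. Subscripts of $\P$ and $\E$ indicate the value of $\vartheta$.

\begin{lemma}
\label{lem:twopoint}
Let $X_t=X$ for all $t$, and let $\max_{x\in X}|\ip\vartheta x|=\max_{x\in X}\ip\vartheta x=1/2$. Consider an algorithm that is $(\rho,n)$-safe for $\vartheta$ and $-\vartheta$, where $\rho\le n/4$. Let $\tau$ be the first round with $|\ip\vartheta{z_\tau}|>\rho$, and let
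\[
J=\E_0\sum_{t\le n,\;t<\tau}\ip\vartheta{x_t}^2 .
\]
If $J\le1/25$, then $\E_\vartheta R_n\ge n/8$.
\end{lemma}
\begin{proof}
Consider the transcript up to round $\min\{\tau,n\}$, without the reward of round $\tau$. By the chain rule, the relative entropy of its law under $\P_0$ with respect to its law under $\P_{\pm\vartheta}$ is $J/2$. By Pinsker's inequality, its laws under $\P_\vartheta$ and $\P_{-\vartheta}$ are within total variation distance $2\sqrt{J/4}\le0.2$.

The event $\{\tau\le n,\ \ip\vartheta{z_\tau}<-\rho\}$ has probability at most $0.01$ under $\P_\vartheta$. The event $\{\tau\le n,\ \ip\vartheta{z_\tau}>\rho\}$ has probability at most $0.01$ under $\P_{-\vartheta}$, and hence at most $0.21$ under $\P_\vartheta$. Thus $\P_\vartheta(\tau>n)\ge0.78$. On this event, $R_n=n/2-G_n\ge n/2-\rho\ge n/4$.
\end{proof}

\begin{theorem}
\label{thm:lowerobl}
For $d\ge2$, there is a fixed action set on which every safe algorithm has worst-case expected regret $\Omega(\min\{T,d^{1/3}\eps^{-2/3}\})$. On the same set, for $\rho\le1/10$, every $(\rho,T)$-safe algorithm has worst-case expected regret $\Omega(\min\{T,d/\rho^2\})$.
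\end{theorem}
\begin{proof}
Let $X=\bigcup_{i=1}^{d-1}[-1,1]\,\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. Given $n$, choose $i$ such that, under $\P_0$, the expected number of rounds $t\le n$ with $\ip{\mathbf e_i}{x_t}\ne0$ is at most $n/(d-1)$. Let $\vartheta=\mathbf e_i/2$. For $t<\tau$, we have $|\ip\vartheta{x_t}|=|\ip\vartheta{z_t-z_{t-1}}|\le2\rho$, and so
\[
J\le4\rho^2n/(d-1).
\]
For the first claim, apply Lemma~\ref{lem:twopoint} with $n=\min\{T,\lfloor((d-1)/(100\eps^2))^{1/3}\rfloor\}$ and $\rho=\eps n$. For the second, take $n=\min\{T,\lfloor(d-1)/(100\rho^2)\rfloor\}$. In both cases, $n\ge1$, $\rho\le n/4$ and $J\le1/25$.
\end{proof}

For adaptive contexts, there is a threshold instead of a trade-off. By Theorem~\ref{thm:adaptive}, an allowance of $\widetilde O(\sqrt d)$ suffices for $\widetilde O(d\sqrt T)$ regret. The next theorem shows that a slightly smaller allowance forces nearly linear regret.

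\begin{theorem}
\label{thm:loweradapt}
Let $d\ge4$ and $\rho\le\frac14\sqrt{d-3}$. With adaptive contexts, every $(\rho,n)$-safe algorithm has $\E R_n=\Omega(n/\sqrt{\log2n})$ on some instance. Consequently, every safe algorithm has worst-case expected regret $\Omega(\min\{T,\sqrt d/\eps\}/\sqrt{\log2T})$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. It adapts the orthogonal adversary of balancing games~\cite{spencer} to the geometry of a Gaussian posterior. We can now state the minimax rates.

\begin{theorem}
\label{thm:minimax}
Let $d\ge4$ and $\alpha\le1/10$. Up to powers of $\log(dT)$, the minimax expected regret of safe algorithms is
\begin{align*}
&\min\big\{T,\ d\sqrt T+d^{1/3}\alpha^{-2/3}\big\}&&\text{for oblivious contexts},\\
&\min\big\{T,\ d\sqrt T+d^{1/2}\alpha^{-1}\big\}&&\text{for adaptive contexts}.
\end{align*}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:adaptive} with $\delta=\min\{0.01,1/T\}$. For the lower bounds, we combine Theorems~\ref{thm:lowerobl} and~\ref{thm:loweradapt} with the unconstrained bound $\Omega(\min\{T,d\sqrt T\})$. The latter follows from Theorem~24.2 of~\cite{book}: on the unit ball of $\R^p$ with $p\le2T$, every algorithm has expected regret at least $p\sqrt T/(16\sqrt3)$ for some $\vartheta$ with $\norm\vartheta_2^2=p^2/(48T)$. We take $X_t$ to be this ball with $p=\min\{d-1,\lfloor\sqrt T\rfloor\}$, so that $\norm\vartheta_2\le1/2$.
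\end{proof}

Finally, we show that reversibility is the exact condition for the improvement on a fixed convex set.

\begin{theorem}
\label{thm:dichotomy}
Let $X_t=X$ be a compact convex set with nonempty interior and $0\in X$, and let $\vartheta$ range over all vectors with $\max_{x\in X}|\ip\vartheta x|\le1/2$. Put $p=2/3$ if $0$ is an interior point of $X$, and $p=1$ otherwise. Some safe algorithm has expected regret $\widetilde O(\sqrt T+\alpha^{-p})$, with constants that depend on $X$. Every safe algorithm has worst-case expected regret $\Omega(\min\{T,\alpha^{-p}\})$.
\end{theorem}
\begin{proof}
If $0$ is interior, Assumption~\ref{as:rev} holds and Theorem~\ref{thm:main} gives the upper bound. For the lower bound, take any $\vartheta$ as in Lemma~\ref{lem:twopoint}, $n=\min\{T,\lfloor(100\eps^2)^{-1/3}\rfloor\}$ and $\rho=\eps n$. Then $J\le4\rho^2n\le1/25$.

If $0$ is a boundary point, the upper bound is known. For a fixed action set and baseline gap $\Delta$, regret $\widetilde O\big(d\sqrt T+d^2\Delta/(\eps(\eps+\Delta))\big)$ is attainable~\cite{kaz,yang}. For the lower bound, a supporting hyperplane at $0$ gives a $\vartheta$ with $0\le\ip\vartheta x\le1/2$ on $X$ and maximum $1/2$. Then $\ip\vartheta{x_t}^2\le\frac12\ip\vartheta{x_t}$, and so $J\le\rho/2$. Apply Lemma~\ref{lem:twopoint} with $n=\min\{T,\lfloor2/(25\eps)\rfloor\}$ and $\rho=\eps n$.
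\end{proof}

\section{Conclusion}

We asked what a conservative linear bandit gains from being able to undo its experiments. When the baseline is reversible and the contexts are oblivious, the price of safety is $d^{1/3}\alpha^{-2/3}$ up to logarithms, even if no context ever recurs. When the contexts are adaptive, it is $d^{1/2}\alpha^{-1}$. In terms of a fixed allowance, any positive amount permits $\sqrt T$ regret in the first case, while an amount of order $\sqrt d$ is needed in the second.

We have not determined the logarithmic factors or the dependence on $\kappa$. A probe call takes $O(d^2)$ operations, but the elimination step, like the optimistic step of linear UCB, can be computationally hard for general infinite action sets.

\appendix

\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:upper}

\begin{proof}
Equations~\eqref{eq:y} and~\eqref{eq:simulated}, and the sub-Gaussian bound on $\zeta$, require only that $\bar f\in[-1,1]$ is determined before $\xi$. Propositions~\ref{prop:conf}--\ref{prop:decomp} do not use obliviousness, so they hold for CLEP2. By Lemma~\ref{lem:count}, there are at most $\min\{T,2dL\}\le\sqrt{2dLT}$ short calls. This gives the regret bound on $\cE$. By Proposition~\ref{prop:elim}, it remains to bound the loss of the probe.

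We index by calls and put
\[
\ell_j=\norm{x_j}^2_{W_{j-1}^{-1}}\le1,\qquad
p_j=\ip{\widetilde\theta_{j-1}-\theta^*}{x_j},\qquad
\widehat m_j=\clip\big(\ip{\widetilde\theta_{j-1}}{x_j}\big).
\]
These quantities and $m_j$ are predictable, and $|\widehat m_j-m_j|\le|p_j|$. The processes
\[
\exp\sum_{i\le j}\Big(-\gamma\xi_im_i-\frac{\gamma^2m_i^2}2\Big)
\qquad\text{and}\qquad
\exp\sum_{i\le j}\Big(\frac{\zeta_ip_i}{4(1+\ell_i)}-\frac{p_i^2}{16(1+\ell_i)^2}\Big)
\]
are supermartingales. Let $S_j=\sum_{i\le j}p_i^2/(1+\ell_i)$. By Ville's inequality and a union bound, except with probability $(2+2T)e^{-L}$, we have for all $j$
\begin{equation}
\label{eq:ville}
\sum_{i\le j}\xi_im_i\ge-\frac\gamma2\sum_{i\le j}m_i^2-\frac L\gamma,\qquad
\sum_{i\le j}\frac{\zeta_ip_i}{1+\ell_i}\le\frac{S_j}4+4L,\qquad
\zeta_j^2\le4L .
\end{equation}

We first bound the prediction error. Let $U_j=\norm{\widetilde\theta_j-\theta^*}^2_{W_j}$, so that $U_0\le1$. Since $W_j(\widetilde\theta_j-\theta^*)=W_{j-1}(\widetilde\theta_{j-1}-\theta^*)+\zeta_jx_j$, the Sherman--Morrison formula gives
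\[
U_j-U_{j-1}=2\zeta_jp_j+\ell_j\zeta_j^2-\frac{(p_j+\ell_j\zeta_j)^2}{1+\ell_j}
=\frac{\ell_j\zeta_j^2+2\zeta_jp_j-p_j^2}{1+\ell_j}.
\]
By Lemma~\ref{lem:count}, $\sum_i\ell_i/(1+\ell_i)\le\sum_i\log(1+\ell_i)\le dL$. Summing the last display, and using $U_j\ge0$ and~\eqref{eq:ville}, we obtain $S_j\le1+4dL^2+S_j/2+8L$. Hence
\[
\sum_{i\le j}(\widehat m_i-m_i)^2\le2S_j\le52\,dL^2 .
\]

Since $\widehat m_im_i\ge\frac12m_i^2-\frac12(\widehat m_i-m_i)^2$, the first inequality in~\eqref{eq:ville} shows that the total gain of the first $j$ calls is
\[
\sum_{i\le j}(\xi_i+\gamma\widehat m_i)m_i\ge-\frac L\gamma-26\,\gamma dL^2=-27\sqrt d\,L^{3/2}.
\]
The total failure probability is at most $(K+2+2T)e^{-L}\le\delta$. The initial baseline rounds add at most $1+\rho/\eps$ to the regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:loweradapt}}
\label{app:lower}

\begin{proof}
We first analyze an idealized process in which the mean rewards are unbounded, and then truncate it. Let $\nu^{-2}=200\log(2n)$, so that $\nu^2<0.0073$. Let $q=(d-3)/4$, so that $\rho\le\sqrt q/2$.

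Draw $\vartheta\sim\mathcal N(0,\nu^2I_{d-1})$. The contexts will be functions of the observed history. The posterior of $\vartheta$ after round $t$ is therefore $\mathcal N(\mu_t,\Sigma_t)$, with $\Sigma_t^{-1}=\nu^{-2}I+\sum_{i\le t}x_ix_i^\top$. At round $t$, take a three-dimensional subspace spanned by eigenvectors for the three largest eigenvalues of $\Sigma_{t-1}$. Choose in it a unit vector $v_t$ with
\begin{equation}
\label{eq:orth}
\ip{v_t}{\mu_{t-1}}=0,\qquad\ip{v_t}{\Sigma_{t-1}z_{t-1}}=0,
\end{equation}
and offer $X_t=[-1,1]\,v_t$.

Given the history after round $t$, the gain $G_t$ is Gaussian with mean $M_t=\ip{\mu_t}{z_t}$ and variance $Q_t=z_t^\top\Sigma_tz_t$. Put $s_t=x_t^\top\Sigma_{t-1}x_t\le\nu^2$. By~\eqref{eq:orth}, we have $z_t^\top\Sigma_{t-1}x_t=s_t$ and $z_t^\top\Sigma_{t-1}z_t=Q_{t-1}+s_t$. Moreover, $y_t-\frac12$ is $\mathcal N(0,1+s_t)$ given the past and $x_t$. The Gaussian update formulas then give
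\begin{equation}
\label{eq:MQ}
M_t=M_{t-1}+\frac{s_t}{1+s_t}\Big(y_t-\frac12\Big),\qquad Q_t=Q_{t-1}+\frac{s_t}{1+s_t}.
\end{equation}
Thus, the posterior mean of the gain is a martingale, and its posterior variance can never be reduced. Let $\tau$ be the first round with $Q_\tau>q$. We establish two facts.

{\em (i) Up to round $\tau$, the agent has regret in every round.} We claim that $v_t^\top\Sigma_{t-1}v_t\ge\nu^2/2$ for $t\le\tau$. Suppose that this holds for the rounds before $t$. By~\eqref{eq:MQ},
\[
q\ge Q_{t-1}\ge\frac12\sum_{i<t}s_i\ge\frac{\nu^2}4\sum_{i<t}\norm{x_i}_2^2 .
\]
The $(d-1)\times(d-1)$ matrix $\nu^2\sum_{i<t}x_ix_i^\top$ thus has trace at most $d-3$, so its third smallest eigenvalue is at most $1$. The third largest eigenvalue of $\Sigma_{t-1}$ is then at least $\nu^2/2$, which proves the claim.

On $\{\tau\ge t\}$, given the past and $x_t$, the variable $\ip\vartheta{v_t}$ is therefore centered Gaussian with variance at least $\nu^2/2$. A standard Gaussian is below $-1$ with probability greater than $0.15$. With conditional probability at least $0.15$, we thus have $|\ip\vartheta{v_t}|\ge\nu/\sqrt2$ and $\ip\vartheta{x_t}\le0$. In that case, the gap of $a_t$ is at least $\nu/\sqrt2$.

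{\em (ii) Reaching round $\tau$ is unsafe.} Let $\tau'=\min\{\tau,n\}$. By~\eqref{eq:MQ},
\[
\E M_{\tau'}^2=\E\sum_{t\le\tau'}\frac{s_t^2}{1+s_t}\le\nu^2\,\E Q_{\tau'}\le\nu^2(q+\nu^2)\le2\nu^2q .
\]
Hence $\P(M_{\tau'}\ge\sqrt q/2)\le8\nu^2\le0.06$. On $\{\tau\le n,\ M_\tau<\sqrt q/2\}$, we have $M_\tau-\sqrt{Q_\tau}<-\sqrt q/2\le-\rho$, so $G_\tau<-\rho$ with conditional probability at least $0.15$. Therefore,
\begin{equation}
\label{eq:unsafe}
\P\Big(\min_{t\le n}G_t<-\rho\Big)\ge0.15\,\big(\P(\tau\le n)-0.06\big).
\end{equation}

We now truncate. Let $F$ be the event that $\norm\vartheta_2^2>d-1$, or that $|\ip\vartheta{v_t}|>1/2$ for some $t\le n$. Each $\ip\vartheta{v_t}$ is conditionally centered Gaussian with variance at most $\nu^2$. Together with Markov's inequality, this gives
\[
\P(F)\le\nu^2+2n\,e^{-1/(8\nu^2)}\le0.01 .
\]
For each $\vartheta$ with $\norm\vartheta_2^2\le d-1$, define an instance that follows the rule above, except that it offers $X_t=\{0\}$ from the first round at which $|\ip\vartheta{v_t}|>1/2$ or $t>n$. This instance satisfies Assumptions~\ref{as:noise}--\ref{as:rev} with $B=\sqrt d$, $D=\sqrt2$ and $\kappa=1$. Outside $F$, it coincides with the idealized process during the first $n$ rounds.

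As the algorithm is $(\rho,n)$-safe on these instances, the left side of~\eqref{eq:unsafe} is at most $0.01+\P(F)\le0.02$. It follows that $\P(\tau\le n)\le0.2$. By (i),
\[
\E\big[R_n\mathbf 1_{F^c}\big]\ge\frac{n\nu}{\sqrt2}\,(0.8\cdot0.15-0.01)=\Omega\Big(\frac n{\sqrt{\log2n}}\Big),
\]
and one of the instances has at least this expected regret. For the last claim of the theorem, take $n=\min\{T,\lfloor\sqrt{d-3}/(4\eps)\rfloor\}$ and $\rho=\eps n$.
\end{proof}

\end{document}
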